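\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Yo}{\bar Y^{\mathrm{obs}}}
\newcommand{\tef}{\hat\tau_{\mathrm{ef}}}
\newcommand{\trb}{\hat\tau_{\mathrm{rb}}}

\begin{document}
\title{\bf The efficiency bound for covariate adjustment in $2^K$ factorial designs with few replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best precision that covariate adjustment can deliver in completely randomized $2^K$ factorial designs, when $K$ grows and each treatment combination receives a fixed number of units. We derive the exact local minimax risk over all estimators, and show that one penalized regression attains it for all factorial effects simultaneously. The resulting estimators are asymptotically normal and at least as precise as the unadjusted ones. With two or more replicates they have asymptotically valid confidence intervals that are never longer than Neyman's. The classical separate-slope precision is in general unattainable, but each added replicate strictly reduces the gap, whatever the number of covariates.
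\end{abstract}

\textbf{Keywords:} Potential outcome; Local asymptotic minimaxity; Effect sparsity; Many treatment arms

\section{Introduction}

A $2^K$ factorial design uses every unit to estimate every factorial effect, so it needs only a few units per treatment combination, or arm. \cite{Dasgupta:2015} formulated randomization-based inference for these designs in terms of potential outcomes. \cite{Shi:2026} justified normal approximations when the number of arms grows and the arms stay small.

The theory of covariate adjustment has relied on large arms. Extending \cite{Lin:2013}, \cite{Lu:2016} fitted a separate slope in each arm, proved that doing so cannot reduce asymptotic precision, and computed the gain. \cite{Zhao:2023} and \cite{Liu:2024} treated restricted regressions and blocked designs, again with a fixed number of arms. Refinements for many covariates \citep{Lei:2021} and for second-order terms \citep{Kelley:2026} concern two arms. In small arms the separate slopes cannot be estimated consistently, and the usual inference fails. For example, with one covariate and four units per arm, \cite{Chen:2026} reports coverage between 63\% and 80\% for nominal 95\% intervals. One can pool the slopes, but this forgoes the gain from interactions between covariates and factors. To our knowledge, it has not been determined how much of that gain any method can recover.

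We answer this question for balanced designs with a fixed number $n$ of replicates. Our main result, Theorem \ref{thm:main}, identifies a constant $V_n$ such that, with $N$ units, the local minimax mean squared error of every factorial effect is asymptotically $4V_n/N$. The lower bound covers all estimators, including biased and nonlinear ones. The upper bound is attained by one set of adjusted arm means, which requires no outcome model and no knowledge of which interactions matter. Interactions concentrated on a few factorial effects can be removed at no cost. Interactions spread thinly over many effects cannot be exploited when $n=1$, but can be partly exploited from $n=2$ on, even with more covariates than replicates. In the simplest such case, a covariate that explains a fraction $\rho$ of the variance allows a variance reduction of exactly $\rho^2$ with two replicates, compared with $\rho$ in large arms.

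Several ingredients have precedents. Leave-one-out adjustments go back to \cite{Mickey:1959}; see \cite{Wu:2018} and \cite{Spiess:2025} for experiments. \cite{Hoeffding:1977} characterized the unbiased estimators of zero under moment constraints. \citet[Theorem 2.3]{Zhang:2005} showed that, in an i.i.d.\ mixture model, an efficient regular estimator of a sum of latent quantities is asymptotically a sum of best unbiased estimators. The last two results suggest the form of $V_n$. They do not cover our problem, in which the arms are fixed and carry a factorial structure, and their samples are dependent because they partition one finite population.

Section \ref{sec:2k} sets up the design and Section \ref{sec:def} defines the estimator. Section \ref{sec:asy} proves the bound, shows that it is attained, and evaluates it. Section \ref{sec:end} discusses limitations and open questions.

\section{Randomization Inference for $2^K$ Factorial Designs}\label{sec:2k}

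\subsection{$2^K$ factorial designs}

Let $J=2^K$, and let $\bm z_1,\ldots,\bm z_J$ be the elements of $\{-1,1\}^K$. The model matrix $(\bm h_0,\ldots,\bm h_{J-1})$ has one column for each subset of the factors. Its entry $h_{jl}$ is the product of the coordinates of $\bm z_j$ in the $l$th subset, and $\bm h_0=\bm 1$. We use two properties: the columns are orthogonal, and the entry-wise product of two columns is a column.

\subsection{Randomization-based inference}

A population $\Pi$ consists of $N=nJ$ units with fixed covariates $X_i\in\mathbb R^p$ and fixed potential outcomes $Y_i(\bm z_j)$. A uniformly random permutation $\pi$ places the units in the positions $(j,k)$, where $j\le J$ and $k\le n$. The $n$-tuple $I_j$ of units in positions $(j,1),\ldots,(j,n)$ receives $\bm z_j$. An estimator is any function of the covariates, the assignment and the observed outcomes.

Let $\bar Y(\bm z_j)=N^{-1}\sum_iY_i(\bm z_j)$, and let $\Yo_j$ be the mean observed outcome in arm $j$. The factorial effects and their unadjusted estimators are
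\[
\tau(l)=\frac2J\sum_{j=1}^Jh_{jl}\bar Y(\bm z_j),\qquad
\trb(l)=\frac2J\sum_{j=1}^Jh_{jl}\Yo_j\qquad(l=1,\ldots,J-1).
\]
For $n\ge2$, let $s^2(\bm z_j)$ be the sample variance in arm $j$. Neyman's variance estimator is $4\hat v_{\rm rb}/N$, where $\hat v_{\rm rb}=J^{-1}\sum_js^2(\bm z_j)$.

\section{Covariate Adjustment with Few Replicates}\label{sec:def}

Separate slopes are unsuitable when $n$ is fixed. For bounded data, with covariates standardized to mean zero and identity covariance, a third-moment calculation shows that the adjusted arm mean of \cite{Lu:2016} has bias
\[
-\frac{n-1}{n^2}\cdot\frac1N\sum_{i=1}^N|X_i|^2\{Y_i(\bm z_j)-\bar Y(\bm z_j)\}+O(N^{-1}).
\]
These biases need not cancel across arms, so the estimated factorial effects can be inconsistent. We instead subtract from $\Yo_j$ statistics whose means are negligible in every arm, and use all arms to choose among them.

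Fix Lipschitz functions $f_1,f_2,\ldots$ on $\mathbb R^p$ with $|f_a|\le1/2$, whose span is dense in $L^2$ of every probability law. Fix also symmetric Lipschitz functions $g_1\equiv1,g_2,\ldots$ of $n-1$ points in $\mathbb R^{p+1}$ with $|g_b|\le1$, whose span is dense among the symmetric functions in $L^2$ of every exchangeable law. Sines and cosines with rational frequencies, scaled and symmetrized, have these properties. If $n=1$, every $g_b$ equals one. With $\bar f_a=N^{-1}\sum_if_a(X_i)$, define
\begin{equation}\label{eq:feature}
A_{jab}(i_1,\ldots,i_n)=\frac1n\sum_{k=1}^n\{f_a(X_{i_k})-\bar f_a\}\,
g_b\big[\{X_{i_{k'}},Y_{i_{k'}}(\bm z_j)\}_{k'\ne k}\big].
\end{equation}
Each term multiplies a centered function of one unit's covariates by a function of the data on the other units. In sample formulas we evaluate $A_{jab}$ at $I_j$, where it is observed.

Let $R=R_K$ be integers with $R\to\infty$ and $\log R=o(K)$, for example $R=K$. Put $q=1+1/K$ and
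\[
A_j(\bm\beta)=\sum_{l=0}^{J-1}\sum_{a,b=1}^R\beta_{lab}\,h_{jl}A_{jab}.
\]
We regress the $J$ arm means on these features by
\begin{equation}\label{eq:lasso}
\hat{\bm\beta}=\arg\min_{\|\bm\beta\|_1\le R}\left[\frac1J\sum_{j=1}^J\{\Yo_j-A_j(\bm\beta)\}^2+R^{-3}\|\bm\beta\|_q^2\right].
\end{equation}
This is a lasso with a strictly convex tie-breaking term of size at most $1/R$. The adjusted arm means and the proposed estimators are
\[
\bar Y_j^{\rm ef}=\Yo_j-A_j(\hat{\bm\beta}),\qquad
\tef(l)=\frac2J\sum_{j=1}^Jh_{jl}\bar Y^{\rm ef}_j.
\]
For $n\ge2$ we estimate the variance by $4\max(\hat v,0)/N$, where
\begin{equation}\label{eq:vhat}
\hat v=\hat v_{\rm rb}-\frac nJ\sum_{j=1}^J\{(\Yo_j)^2-(\bar Y_j^{\rm ef})^2\}.
\end{equation}
Because $\bm\beta=\bm0$ is feasible in \eqref{eq:lasso}, $\hat v\le\hat v_{\rm rb}$ for every assignment.

\section{Finite-Population Asymptotic Analysis}\label{sec:asy}

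\subsection{Notations and Assumptions}

Throughout, $n$ and $p$ are fixed and $K\to\infty$ along a sequence of populations $\Pi=\Pi_K$. Let $\mathcal M(L)$ be the class of populations with $(NJ)^{-1}\sum_{i,j}Y_i^4(\bm z_j)\le L$.

\begin{assumption}\label{as:1}
There is a constant $L$ such that $\Pi_K\in\mathcal M(L)$ for all $K$.
\end{assumption}

This is the only assumption needed for the normal approximation. To state the efficiency bound we also need to say when two populations are close. Let $\mathcal P$ be the space of probability laws on $\mathbb R^{p+1}$. Give it the bounded Lipschitz metric $d_{\rm BL}$, the largest difference between integrals of a 1-Lipschitz function bounded by one. Let $P_j\in\mathcal P$ be the empirical law of the $N$ pairs $\{X_i,Y_i(\bm z_j)\}$. Let $\mathcal F$ be the set of 1-Lipschitz functions $F:\mathcal P\to[-1,1]$, and define
\[
F_\Pi(l)=\frac1J\sum_{j=1}^Jh_{jl}F(P_j),\qquad
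d(\Pi,\Pi')=\max_{0\le l<J}\,\sup_{F\in\mathcal F}|F_\Pi(l)-F_{\Pi'}(l)|.
\]
Thus two populations are close if every smooth summary of an arm has nearly the same grand mean and factorial effects in both. The neighborhood $\mathcal N_K(\epsilon)$ consists of the populations $\Pi'\in\mathcal M(L+1)$ that have the same covariates as $\Pi_K$ and satisfy $d(\Pi_K,\Pi')\le\epsilon$.

The next assumption takes the place of the usual convergence of second moments.

\begin{assumption}\label{as:2}
For each $K$ there is a list of column indices $l_1,l_2,\ldots$, with repetitions allowed, that has the following properties. Call $u_j=(h_{jl_1},h_{jl_2},\ldots)\in\{-1,1\}^{\mathbb N}$ the label of arm $j$, and let $\mathcal L_r$ index the products of subsets of $\bm h_{l_1},\ldots,\bm h_{l_r}$.
\begin{itemize}
\item[(a)] The empirical law of the $J$ pairs $(u_j,P_j)$ converges weakly to a law $G$.
\item[(b)] $\lim_{r\to\infty}\limsup_{K\to\infty}\max_{l\notin\mathcal L_r}\sup_{F\in\mathcal F}|F_\Pi(l)|=0$.
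\end{itemize}
\end{assumption}

The list collects the columns that carry individually non-negligible effects, and the analyst does not need to know it. The remaining effects may be numerous enough to account for all the variation between arms. Lemma \ref{lem:subseq} shows that the assumption amounts to passing to a subsequence.

We now define the bound. Draw $(U,P)$ from $G$, and then draw $Z_k=(X_k,Y_k)$, $k=1,\ldots,n$, independently from $P$. Let $\mu=\int y\,dP$ and $\bar Y=n^{-1}\sum_kY_k$. Weak convergence gives $EY_1^4\le L$. All the $P_j$ have the same covariate marginal, so $P$ has a nonrandom covariate marginal $Q$, the weak limit of the empirical covariate law. Hence $X_k$ is independent of $(U,P,Z_{-k})$, where $Z_{-k}$ denotes the other $n-1$ pairs.

An \emph{adjustment} is a statistic
\begin{equation}\label{eq:adjust}
A=\frac1n\sum_{k=1}^n\left\{\phi(U,X_k,Z_{-k})-\int\phi(U,x,Z_{-k})\,Q(dx)\right\},
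\end{equation}
where $\phi$ is square integrable and symmetric in the members of $Z_{-k}$. It satisfies $E(A\mid U,P)=0$ and $EA^2\le E\phi^2$. Let $\mathcal A_n$ be the $L^2$ closure of the adjustments, and define
\begin{equation}\label{eq:Vn}
V_n=V_n(G)=n\min_{A\in\mathcal A_n}E(\bar Y-\mu-A)^2.
\end{equation}

Finally, we introduce the finite-population counterparts. An \emph{array} $\bm w=(w_1,\ldots,w_J)$ is a collection of symmetric functions on $\{1,\ldots,N\}^n$. A subscript $0$ denotes moments under $n$ independent uniform draws $i_1,\ldots,i_n$. Put $\dot w_j(i)=E_0(w_j\mid i_1=i)-E_0w_j$, and
\[
\langle\bm w,\bm w'\rangle=\frac nJ\sum_j\Cov_0(w_j,w_j'),\qquad
T_l(\bm w)=\frac{N^{1/2}}J\sum_jh_{jl}\{w_j(I_j)-E_0w_j\}.
\]
Write $\|\cdot\|$ for the associated seminorm, and define the array $D_l\bm w$ by
\[
(D_l\bm w)_j(i_1,\ldots,i_n)=h_{jl}\sum_{k=1}^n\frac1J\sum_{j'=1}^Jh_{j'l}\,\dot w_{j'}(i_k).
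\]
Then $D_l$ is the orthogonal projection onto the arrays of the form $h_{jl}\sum_kc(i_k)$. The ranges of $D_0,\ldots,D_{J-1}$ are mutually orthogonal because the columns are.

Let $\bm y$ be the array $y_j=n^{-1}\sum_kY_{i_k}(\bm z_j)$, and let $\bm A(\bm\beta)$ be the array of the $A_j(\bm\beta)$. Note that $E_0A_j(\bm\beta)=0$. Let $\bm\beta^*$ minimize
\[
\Phi(\bm\beta)=n^{-1}\|\bm y-\bm A(\bm\beta)\|^2+R^{-3}\|\bm\beta\|_q^2
\]
over $\|\bm\beta\|_1\le R$, and set
\[
\bm e=\bm y-\bm A(\bm\beta^*),\qquad v=\|\bm e\|^2,\qquad v_l=\|\bm e-D_l\bm e\|^2.
\]
These quantities are nonrandom, and $v\le\|\bm y\|^2\le L^{1/2}$ on $\mathcal M(L)$. In this notation, the variance formula of \cite{Dasgupta:2015} reads
\begin{equation}\label{eq:neyman}
\frac N4\Var\{\trb(l)\}=ET_l(\bm y)^2=\frac N{N-1}\|\bm y-D_l\bm y\|^2.
\end{equation}

\subsection{Useful Lemmas}

The first lemma separates large Fourier coefficients from uniformly small ones, an idea familiar from arithmetic regularity \citep{Green:2005}.

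\begin{lemma}\label{lem:subseq}
If Assumption \ref{as:1} holds and the empirical covariate laws are tight, then every subsequence has a further subsequence along which Assumption \ref{as:2} holds.
\end{lemma}

\begin{proof}
The laws $J^{-1}\sum_jP_j$ are tight. By Markov's inequality and Prokhorov's theorem, for each integer $k$ there is a compact set $\mathcal C_k\subset\mathcal P$ that contains all but a fraction $1/k$ of the $P_j$, for every $K$. By the Arzel\`a--Ascoli theorem, $\mathcal F$ has a finite $1/k$-net $\mathcal F_k$ for the supremum norm on $\mathcal C_k$.

For $F\in\mathcal F_k$, Parseval's identity gives $\sum_lF_\Pi(l)^2\le1$, so at most $k^2$ columns have $|F_\Pi(l)|>1/k$. Put all these columns in a block of length $k^2|\mathcal F_k|$, padded with the index $0$. Every column outside the block has $\sup_{F\in\mathcal F}|F_\Pi(l)|\le4/k$. Concatenating the blocks gives (b). The label space is compact, so (a) holds along a subsequence.
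\end{proof}

The second lemma is a version, for functions of $n$ units, of the combinatorial central limit theorem of \cite{Hoeffding:1951}. Its proof uses a standard coupling from Stein's method \citep{Bolthausen:1984,ChenRollin:2010}.

\begin{lemma}\label{lem:clt}
Suppose that $|w_j|\le M$ for all $j$, where $M\ge1$, and let $\varsigma^2=\|\bm w-D_l\bm w\|^2$. There is a constant $C$, depending only on $n$, such that for $0\le l<J$ and $t>0$:
\begin{itemize}
\item[(i)] $|ET_l(\bm w)^2-\varsigma^2|\le CM^2/J$;
\item[(ii)] $\Pr\{|T_l(\bm w)|>t\}\le C\exp\{-t^2/(CM^2)\}$;
\item[(iii)] $|E\exp\{\mathrm itT_l(\bm w)\}-\exp(-t^2\varsigma^2/2)|\le C(1+t^3)M^3J^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $E_0w_j=0$. The law of $I_j$ is within $O(1/N)$, in total variation, of that of $n$ independent draws. Therefore $ET_l(\bm w)=O(MJ^{-1/2})$ and $Ew_j(I_j)^2=\Var_0(w_j)+O(M^2/N)$.

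First, for $j\ne j'$, the pair $(I_j,I_{j'})$ has the law of $2n$ independent draws conditioned to be distinct. The indicator that they are distinct equals $1-\sum_{k<k'}1(i_k=i_{k'})$ plus a nonnegative remainder with mean $O(N^{-2})$. Multiply this expansion by $w_jw_{j'}$ and take expectations. The constant term and the coincidences within one tuple contribute zero. The $n^2$ coincidences between the tuples give
\[
E\{w_j(I_j)w_{j'}(I_{j'})\}=-\frac{n^2}{N^2}\sum_{i=1}^N\dot w_j(i)\dot w_{j'}(i)+O(M^2/N^2).
\]
Summing over $j$ and $j'$ yields $ET_l(\bm w)^2=\|\bm w\|^2-\|D_l\bm w\|^2+O(M^2/J)$, which is (i).

Second, we recall the martingale bound of \cite{Maurey:1979}. If a function of $\pi$ changes by at most $c$ whenever two units are exchanged, then its variance is at most $Nc^2$, and it deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2Nc^2)\}$. For $T_l(\bm w)$ we have $c=O(MJ^{-1/2})$, which gives (ii).

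Third, write $T=T_l(\bm w)-ET_l(\bm w)=\sum_jb_j(I_j)$, where $Eb_j(I_j)=0$ and $|b_j|\le\delta=O(MJ^{-1/2})$. For a tuple $\bm i$ of distinct units, obtain $\pi^{j,\bm i}$ from $\pi$ by swapping unit $i_k$ into position $(j,k)$, successively for $k=1,\ldots,n$. By induction on $k$, $\pi^{j,\bm i}$ has the law of $\pi$ given $I_j=\bm i$. Put
\[
\Delta_{j,\bm i}=T(\pi^{j,\bm i})-T(\pi),\qquad
\Gamma=\sum_j\operatorname*{ave}_{\bm i}\,b_j(\bm i)\Delta_{j,\bm i},
\]
where the average is over tuples of distinct units. At most $n+1$ arms change, so $|\Delta_{j,\bm i}|\le2(n+1)\delta$. Because $b_j$ averages to zero, $E\Gamma=ET^2$ and
\[
E(Te^{\mathrm itT})=\sum_j\operatorname*{ave}_{\bm i}\,b_j(\bm i)E\{e^{\mathrm itT}(e^{\mathrm it\Delta_{j,\bm i}}-1)\}
=\mathrm itE(\Gamma e^{\mathrm itT})+O(t^2J\delta^3).
\]
An exchange of two units in arms $j'$ and $j''$ affects $\Delta_{j,\bm i}$ only if $j\in\{j',j''\}$ or $\bm i$ meets one of those arms. This involves a fraction $O(1/J)$ of the pairs $(j,\bm i)$. Hence $\Gamma$ changes by $O(\delta^2)$, and $\Var(\Gamma)=O(M^4/J)$. The characteristic function $\psi$ of $T$ therefore satisfies
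\[
\psi'(t)=-t\,E(T^2)\psi(t)+O\{(t+t^2)M^3J^{-1/2}\}.
\]
Integrating this equation, and using (i) and the bound on $ET_l(\bm w)$, proves (iii).
\end{proof}

To handle unbounded outcomes, write $Y=Y^\flat+Y^\sharp$ with $Y^\flat=Y1(|Y|\le J^{1/8})$, and correspondingly $\bm y=\bm y^\flat+\bm y^\sharp$. The features \eqref{eq:feature} are always computed from the original outcomes. On $\mathcal M(L)$,
\begin{equation}\label{eq:tail}
\|\bm y^\sharp\|^2\le\frac1{NJ}\sum_{i,j}Y_i^\sharp(\bm z_j)^2\le LJ^{-1/4}.
\end{equation}
The third lemma shows that estimating $\bm\beta^*$ has no first-order cost.

\begin{lemma}\label{lem:stable}
Uniformly over $\mathcal M(L)$,
\[
E\max_{1\le l<J}\left[\tfrac12N^{1/2}\{\tef(l)-\tau(l)\}-T_l(\bm e)\right]^2\to0,
\]
and, if $n\ge2$, $\hat v-v\to0$ in probability.
\end{lemma}

\begin{proof}
Let $\hat\Lambda(\bm\beta)=J^{-1}\sum_j\{A_j(\bm\beta)^2-2\Yo_jA_j(\bm\beta)\}$. Replacing each summand by its $E_0$ mean gives $\Lambda(\bm\beta)=n^{-1}\{\|\bm y-\bm A(\bm\beta)\|^2-\|\bm y\|^2\}$. Let $\eta$ be the supremum of $|\hat\Lambda-\Lambda|$ over $\|\bm\beta\|_1\le R$, and let $\bm A_{ab}$ be the array \eqref{eq:feature}, which is bounded by one. Since products of columns are columns,
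\[
N^{1/2}\eta\le R^2\max|T_l(\bm A_{ab}\bm A_{a'b'})|+2R\max|T_l(\bm y\bm A_{ab})|,
\]
where arrays are multiplied entry-wise and each maximum has at most $JR^4$ terms.

By Lemma \ref{lem:clt}(ii) and a union bound, the first maximum has $L^2$ norm $O(K^{1/2})$. With $\bm y^\flat$ in place of $\bm y$, the second has $L^2$ norm $O(J^{1/8}K^{1/2})$. Moreover, $N^{-1/2}\max|T_l(\bm y^\sharp\bm A_{ab})|$ is at most the average of the $N$ observed values of $|Y^\sharp|$ plus the expectation of that average. By \eqref{eq:tail}, its $L^2$ norm is $O(J^{-1/8})$. Thus
\begin{equation}\label{eq:eta}
(E\eta^2)^{1/2}=O(R^2J^{-1/8}).
\end{equation}

For $1<q\le2$ and all vectors $\bm x,\bm x'$, we have \citep{Ball:1994}
\[
\left\|\frac{\bm x+\bm x'}2\right\|_q^2+(q-1)\left\|\frac{\bm x-\bm x'}2\right\|_q^2\le\frac{\|\bm x\|_q^2+\|\bm x'\|_q^2}2.
\]
By \eqref{eq:lasso}, $\Phi(\hat{\bm\beta})\le\Phi(\bm\beta^*)+2\eta$. Comparing $\bm\beta^*$ with the midpoint of $\bm\beta^*$ and $\hat{\bm\beta}$ then gives $\|\hat{\bm\beta}-\bm\beta^*\|_q^2\le4KR^3\eta$. For large $K$, H\"older's inequality gives $\|\cdot\|_1\le(JR^2)^{1/(K+1)}\|\cdot\|_q\le4\|\cdot\|_q$. Hence
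\[
\|\hat{\bm\beta}-\bm\beta^*\|_1^2\le64KR^3\eta.
\]
Each difference in the lemma is at most $\|\hat{\bm\beta}-\bm\beta^*\|_1\max_{l,a,b}|T_l(\bm A_{ab})|$ in absolute value. By the Cauchy--Schwarz inequality, \eqref{eq:eta} and Lemma \ref{lem:clt}(ii), this bound has second moment $O(K^2R^5J^{-1/8})=o(1)$.

For the second claim, \eqref{eq:vhat} gives
\[
\hat v-v=(\hat v_{\rm rb}-\|\bm y\|^2)+n\{\hat\Lambda(\hat{\bm\beta})-\Lambda(\bm\beta^*)\}.
\]
The penalized minima of $\hat\Lambda$ and $\Lambda$ differ by at most $\eta$, so the last term is at most $n(\eta+1/R)$ in absolute value. Both $\hat v_{\rm rb}^{1/2}$ and $\|\bm y\|$ are seminorms in the outcomes. By \eqref{eq:tail}, replacing $Y$ by $Y^\flat$ changes them by $o(1)$ in $L^2$. After this replacement, Lemma \ref{lem:clt}(ii), applied with $l=0$ to the array of sample variances, shows that the first term is $O_P(J^{-1/4})$.
\end{proof}

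The last lemma is the finite case of the characterization in \cite{Hoeffding:1977}. We include a short proof.

\begin{lemma}\label{lem:zero}
Let $\mathcal X$ and $\mathcal Y$ be finite sets, and let $Q$ be a positive probability on $\mathcal X$. Suppose that a symmetric function $B$ on $(\mathcal X\times\mathcal Y)^n$ satisfies $\int B\,dP^n=0$ for every law $P$ with covariate marginal $Q$. Then $B$ has the form \eqref{eq:adjust}, with no label.
\end{lemma}

\begin{proof}
Among the functions on $\mathcal X\times\mathcal Y$, let $\mathcal V_0$ be the subspace of $Q$-centered functions of $x$, and let $\mathcal V_1$ be a complement. Write $B=B_0+B_1$, where $B_1\in\mathcal V_1^{\otimes n}$ and $B_0$ is a sum of products that each have a factor in $\mathcal V_0$. This decomposition is unique, so both parts are symmetric. Symmetrizing the products shows that $B_0$ has the form \eqref{eq:adjust}.

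Consequently $\int B_1\,d\nu^n=0$ whenever $\nu$ is a positive multiple of a law with marginal $Q$. Such measures contain an open subset of the annihilator of $\mathcal V_0$, which is the dual space of $\mathcal V_1$. The polynomial $\nu\mapsto\int B_1\,d\nu^n$ therefore vanishes on that space. By polarization, $B_1=0$.
\end{proof}

\subsection{Main Results}

We first show that the adjustment is safe. No condition on the covariates is needed.

\begin{theorem}\label{thm:valid}
The following hold uniformly over $\Pi\in\mathcal M(L)$ and $1\le l<J$.
\begin{itemize}
\item[(a)] $NE\{\tef(l)-\tau(l)\}^2=4v_l+o(1)$, and the L\'evy distance between the law of $N^{1/2}\{\tef(l)-\tau(l)\}$ and the normal law $N(0,4v_l)$ tends to zero.
\item[(b)] $NE\{\tef(l)-\tau(l)\}^2\le N\Var\{\trb(l)\}+o(1)$.
\item[(c)] $v_l\le v$ and $\sum_l(v-v_l)\le v$. If $n\ge2$, then $\hat v-v\to0$ in probability.
\end{itemize}
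\end{theorem}

\begin{proof}
For (a), Lemma \ref{lem:stable} reduces the problem to $T_l(\bm e)$. The array $\bm e-\bm y^\sharp$ is bounded by $M=J^{1/8}+R$, and $M^3J^{-1/2}\to0$, so Lemma \ref{lem:clt}(i) and (iii) apply to it with vanishing errors. By \eqref{eq:tail}, and by \eqref{eq:neyman} applied to $Y^\sharp$, both $\|\bm y^\sharp\|$ and $ET_l(\bm y^\sharp)^2$ tend to zero. Since $v_l$ is bounded, (a) follows.

For (b), let $\bm A=\bm A(\bm\beta^*)$. From \eqref{eq:feature},
\[
\dot A_{jab}(i)=n^{-1}\{f_a(X_i)-\bar f_a\}\int g_b\,dP_j^{n-1}.
\]
It follows that $(D_l\bm A)_j=h_{jl}\sum_ac_aA_{ja1}$ with $\sum_a|c_a|\le\|\bm\beta^*\|_1$. Thus $D_l\bm A=\bm A(\bm\gamma)$ for a feasible $\bm\gamma$. The derivative of $\Phi$ at $\bm\beta^*$ in the direction $\bm\gamma-\bm\beta^*$ is nonnegative. By convexity the penalty contributes at most $1/R$ to this derivative, so $2\langle\bm e,\bm A-D_l\bm A\rangle\ge-n/R$. Therefore
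\[
\|\bm y-D_l\bm y\|^2=v_l+\|\bm A-D_l\bm A\|^2+2\langle\bm e,\bm A-D_l\bm A\rangle\ge v_l-n/R,
\]
and (b) follows from (a) and \eqref{eq:neyman}.

For (c), use $v-v_l=\|D_l\bm e\|^2$, Bessel's inequality and Lemma \ref{lem:stable}.
\end{proof}

Suppose that $n\ge2$ and $v$ is bounded away from zero. By Theorem \ref{thm:valid}, the Wald interval based on $\tef(l)$ and \eqref{eq:vhat} asymptotically has at least its nominal coverage. It is never longer than Neyman's interval. It is also nearly exact for most effects, because at most $1/\delta$ of them have $v_l<(1-\delta)v$.

Our main theorem shows that no estimator does better over the neighborhoods $\mathcal N_K(\epsilon)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{equation}\label{eq:upper}
\lim_{\epsilon\downarrow0}\,\limsup_{K\to\infty}\,\max_{1\le l<J}\,\sup_{\Pi'\in\mathcal N_K(\epsilon)}NE_{\Pi'}\{\tef(l)-\tau_{\Pi'}(l)\}^2\le4V_n.
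\end{equation}
Conversely, for every $\epsilon>0$,
\begin{equation}\label{eq:lower}
\liminf_{K\to\infty}\,\min_{1\le l<J}\,\inf_{\hat\tau}\,\sup_{\Pi'\in\mathcal N_K(\epsilon)}NE_{\Pi'}\{\hat\tau-\tau_{\Pi'}(l)\}^2\ge4V_n,
\end{equation}
where the infimum is over all estimators. The expectations are over the assignment alone.
\end{theorem}

In particular, $V_n$ does not depend on the list chosen in Assumption \ref{as:2}.

\begin{proof}[Proof of \eqref{eq:upper}]
Let $\chi$ range over the products of finitely many coordinates of a label. The functions $\chi(U)f_a(X_1)g_b(Z_{-1})$ span a dense subspace of the admissible $\phi$ in \eqref{eq:adjust}. Indeed, martingale convergence reduces the claim to finitely many coordinates of $U$. Given those coordinates, $Z_{-1}$ is exchangeable and independent of $X_1$.

Given $\delta>0$, choose a finite combination of these functions whose adjustment $A$ satisfies $nE(\bar Y-\mu-A)^2\le V_n+\delta$. Each vector $\{\chi(u_j)\}_j$ is a column of the model matrix. For large $K$ the combination therefore defines a feasible $\bm\gamma$, and for $\Pi'\in\mathcal N_K(\epsilon)$,
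\[
v(\Pi')\le\|\bm y-\bm A(\bm\gamma)\|^2+\frac nR=\frac1J\sum_j\Psi(u_j,P_j')+\frac nR.
\]
Here $\Psi(u,P)=n\Var_{P^n}(\bar Y-A)$, with $A$ evaluated at label $u$ and centered by the covariate marginal of $P$. Note that $\int\Psi\,dG\le V_n+\delta$.

Clip the outcomes that enter $\bar Y$ at $\pm M$, and call the resulting function $\Psi_M$. This changes the square root of the average of $\Psi$ by at most $(L+1)^{1/2}/M$, both under $\Pi'$ and under $G$. The function $\Psi_M$ is a finite sum of terms $\chi(u)F(P)$ with $F$ bounded and Lipschitz. By the definition of $d$, its average under $\Pi'$ is within $C\epsilon$ of its average under $\Pi_K$, where $C$ depends only on $A$ and $M$. The latter average converges to $\int\Psi_M\,dG$.

Now let $K\to\infty$, $\epsilon\to0$, $M\to\infty$ and $\delta\to0$, in this order. Theorem \ref{thm:valid}(a) and (c), applied on $\mathcal M(L+1)$, give \eqref{eq:upper}.
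\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
Fix $0<\delta<\min(1,\epsilon/10)$ and any sequence of effects $l$. We construct a prior on populations that concentrates on $\mathcal N_K(\epsilon)$, and bound its Bayes risk.

\emph{Step 1: reduction to finitely many values.} Choose $r$ so that the upper limit in Assumption \ref{as:2}(b) is less than $\delta$. Let $\bar U$ and $\bar u_j$ be the first $r$ coordinates of $U$ and $u_j$. The $\bar u_j$ are equidistributed on a subgroup of $\{-1,1\}^r$, so their empirical law equals the law of $\bar U$ for large $K$.

Choose a $Q$-almost surely continuous map $\kappa:\mathbb R^p\to\mathbb R^p$ with finitely many values, each of positive probability. Choose also a map $\kappa':\mathbb R\to\mathbb R$ with finitely many values and $|\kappa'(y)|\le|y|$. We can do this so that
\[
E\min\{|\kappa(X_1)-X_1|,2\}\le\delta,\qquad E\{\kappa'(Y_1)-Y_1\}^2\le\delta^2.
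\]
Let $\Theta$ be the set of stochastic matrices from the values of $\kappa$ to those of $\kappa'$. For $\theta\in\Theta$, let $P^\theta$ be the law whose covariate is distributed as $\kappa(X_1)$ and whose conditional outcome law is $\theta$. The image of $P$ under $(\kappa,\kappa')$ is $P^{\theta(P)}$ for some $\theta(P)\in\Theta$, and
\begin{equation}\label{eq:round}
E\,d_{\rm BL}(P,P^{\theta(P)})\le2\delta.
\end{equation}

Let $G^0$ be the law of $\{\bar U,\theta(P)\}$. Obtain $G^1$ from $G^0$ by replacing $\theta(P)$, with probability $\delta'$, by an independent uniform draw from $\Theta$. Take $0<\delta'\le\delta$ so small that the fourth moment of the outcome under $G^1$ is at most $L+1/2$. Identifying $\theta$ with $P^\theta$, we define $V_n(G^0)$ and $V_n(G^1)$ by \eqref{eq:Vn}. Every adjustment for the rounded data is an adjustment for the original data, so the triangle inequality gives $V_n(G^0)^{1/2}\ge V_n^{1/2}-\delta$. Since $G^1\ge(1-\delta)G^0$,
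\begin{equation}\label{eq:G1}
V_n(G^1)\ge(1-\delta)\max(V_n^{1/2}-\delta,0)^2.
\end{equation}

\emph{Step 2: a least favorable direction.} Work under $G^1$, and let $O=(\bar U,Z_1,\ldots,Z_n)$. Let $A^*$ attain the minimum in \eqref{eq:Vn}, and put
\[
\hat\mu=E(\mu\mid O),\qquad S=S(O)=\bar Y-\hat\mu-A^*.
\]
The functions $E\{s(\bar U,\theta)\mid O\}$, with $s$ bounded, form a subspace of the finite-dimensional space of symmetric functions of $O$. A function $B$ is orthogonal to this subspace exactly when $E(B\mid\bar U,\theta)=0$ almost surely. Given each label, $\theta$ has full support. Lemma \ref{lem:zero} therefore identifies the orthogonal complement as $\mathcal A_n$.

For $A\in\mathcal A_n$ we have $E(SA)=E\{(\bar Y-\mu-A^*)A\}=0$. Hence $S=E(s\mid O)$ for some bounded $s$, and $E(s\mid\bar U)=E(S\mid\bar U)=0$. Also $E(\mu s)=E\{(\bar Y-A^*)s\}=E\{(\bar Y-A^*)S\}$. It follows that
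\begin{equation}\label{eq:ident}
E\,\Cov(\mu,s\mid O)=ES^2,\qquad V_n(G^1)=n\{E(\mu-\hat\mu)^2+ES^2\}.
\end{equation}

\emph{Step 3: the prior.} Let $J^{1/4}t$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Given $t$, draw $\theta_1,\ldots,\theta_J$ independently from
\[
\{1+th_{jl}\,s(\bar u_j,\theta)\}\,G^1(d\theta\mid\bar u_j),
\]
which are probability laws for large $K$. Keep the covariates of $\Pi_K$, and draw all the $Y_i'(\bm z_j)$ independently, each from row $\kappa(X_i)$ of $\theta_j$. Call the resulting population $\Pi'$. We claim that
\begin{equation}\label{eq:inside}
\Pr\{\Pi'\notin\mathcal N_K(\epsilon)\}=o(N^{-1}).
\end{equation}

By Hoeffding's inequality and union bounds, the following three statements hold outside an event of probability $o(N^{-1})$, uniformly in $t$.

First, $\Pi'\in\mathcal M(L+1)$. Its fourth moment is an average of $J$ independent bounded terms, with mean at most $L+1/2+o(1)$.

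Second, $d_{\rm BL}(P_j',P^{\theta_j})\le2\delta$ for all $j$. Rounding the covariates moves $P'_j$ by at most $\delta+o(1)$. The rounded law is a finite table of frequencies from $N$ independent draws, whose expectation approaches $P^{\theta_j}$ uniformly in $\theta_j$.

Third, for all $F\in\mathcal F$ and all columns $l'$,
\[
\left|\frac1J\sum_jh_{jl'}\big[F(P^{\theta_j})-E\{F(P^{\theta_j})\mid t\}\big]\right|\le3\delta.
\]
Here we use a finite $\delta$-net of the functions $\theta\mapsto F(P^\theta)$, which are uniformly bounded and uniformly Lipschitz on the compact set $\Theta$.

Let $m_F(\bar u)=E_{G^0}\{F(P^\theta)\mid\bar U=\bar u\}$. The conditional mean in the last display is within $2\delta+o(1)$ of $m_F(\bar u_j)$. Thus, uniformly in $F$ and $l'$,
\[
\left|F_{\Pi'}(l')-\frac1J\sum_jh_{jl'}m_F(\bar u_j)\right|\le7\delta+o(1).
\]
If $l'\notin\mathcal L_r$, the average in this display is zero by orthogonality, and $|F_\Pi(l')|\le\delta$. If $l'\in\mathcal L_r$, then $h_{jl'}=\chi(\bar u_j)$ for one of $2^r$ products $\chi$, and the average equals $E\{\chi(\bar U)F(P^{\theta(P)})\}$. In that case Assumption \ref{as:2}(a) gives $F_\Pi(l')=E\{\chi(\bar U)F(P)\}+o(1)$ uniformly in $F$, and by \eqref{eq:round} the two expectations differ by at most $2\delta$. So $d(\Pi_K,\Pi')\le10\delta$ for large $K$, which proves \eqref{eq:inside}.

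\emph{Step 4: the Bayes risk.} Under the prior, $\tau_{\Pi'}(l)$ lies in a fixed bounded interval, and clipping $\hat\tau$ to that interval cannot increase the error. By \eqref{eq:inside}, the supremum in \eqref{eq:lower} is at least $N$ times the Bayes risk of the clipped estimator, minus $o(1)$.

Let $\mu_K(\theta)$ be the mean outcome under $\theta$ when the rows are weighted by the empirical frequencies of the $\kappa(X_i)$. Then $\mu_K\to\mu$ uniformly on $\Theta$. Put $\tau^\circ=J^{-1}\sum_jh_{jl}\mu_K(\theta_j)$. The $NJ$ potential outcomes are conditionally independent, so
\[
E\{\tau_{\Pi'}(l)/2-\tau^\circ\}^2=O\{(NJ)^{-1}\}.
\]
It therefore suffices to bound the risk for $\tau^\circ$. With $\psi_t=E(\tau^\circ\mid t,\text{data})$,
\begin{equation}\label{eq:split}
E(\hat\tau/2-\tau^\circ)^2=E\,\Var(\tau^\circ\mid t,\text{data})+E(\hat\tau/2-\psi_t)^2.
\end{equation}

Let $O_j$ consist of $\bar u_j$ and the rounded covariates and observed outcomes in arm $j$. Given $t$ and the assignment, the pairs $(\theta_j,O_j)$ are independent. The likelihood of the outcomes in arm $j$, relative to $t=0$, is $1+th_{jl}S(O_j)$. The conditional law of $\theta_j$ given $t$ and the data is proportional to $(1+th_{jl}s)\,G^1(d\theta\mid O_j)$. Because $|t|\le J^{-1/4}$, the law of $O_j$, averaged over $j$, converges to the law of $O$ in Step 2. Consequently
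\begin{equation}\label{eq:post}
J\,E\,\Var(\tau^\circ\mid t,\text{data})\to E(\mu-\hat\mu)^2.
\end{equation}

For the last term of \eqref{eq:split} we use the van Trees argument \citep{Gill:1995}. Differentiating the conditional means gives
\[
\frac{\partial\psi_t}{\partial t}=\frac1J\sum_j\frac{\Cov_{G^1}(\mu_K,s\mid O=O_j)}{\{1+th_{jl}S(O_j)\}^2},
\]
whose expectation tends to $ES^2$ by \eqref{eq:ident}. Let $\ell$ be the derivative in $t$ of the log joint density of $t$ and the data. Given $t$ and the assignment, the scores of the arms are independent and centered. The prior of $t$ has Fisher information $O(J^{1/2})$. Hence $E\ell^2=J\{ES^2+o(1)\}$. The prior density vanishes at its endpoints, so integration by parts gives $E\{(\hat\tau/2-\psi_t)\ell\}=E(\partial\psi_t/\partial t)$. The Cauchy--Schwarz inequality now yields
\[
JE(\hat\tau/2-\psi_t)^2\ge ES^2-o(1),
\]
uniformly in $\hat\tau$; this is trivial if $ES^2=0$.

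Together with \eqref{eq:ident}, \eqref{eq:split} and \eqref{eq:post}, this shows that the left side of \eqref{eq:lower} is at least $4V_n(G^1)$. Letting $\delta\to0$ in \eqref{eq:G1} completes the proof.
\end{proof}

We next describe how the bound depends on the number of replicates, for a fixed $G$. Let $m(x)=E_P(Y\mid X=x)-\mu$ be the centered regression function of a random arm, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$. Define
\[
V_\infty=E\{Y_1-\mu-m(X_1)\}^2,\qquad\Delta=E\|m-E(m\mid U)\|_Q^2.
\]
The first quantity is the residual variance left to an oracle who knows the regression function of every arm. The second is the diffuse part of the interaction between covariates and factors, that is, the part the label does not explain.

\begin{theorem}\label{thm:rep}
\begin{itemize}
\item[(a)] $V_1=V_\infty+\Delta$.
\item[(b)] $V_n\downarrow V_\infty$ as $n\to\infty$, and $V_{n+1}<V_n$ whenever $V_n>V_\infty$.
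\item[(c)] Suppose that almost every $P$ has the same null sets as one fixed measure. If $\Delta>0$, then $V_n>V_\infty$ for every $n$.
\end{itemize}
\end{theorem}

\begin{proof}
When $n=1$, the adjustments are the functions $\phi(U,X_1)$ that are centered in $X_1$. For them the criterion in \eqref{eq:Vn} equals $V_\infty+E\|m-\phi(U,\cdot)\|_Q^2$, which proves (a).

For $A\in\mathcal A_n$, \eqref{eq:adjust} shows that $E(A\mid U,P,Z_1)=m_A(X_1)/n$, for a $Q$-centered function $m_A$ depending on $(U,P)$. Given $(U,P)$, take the Hoeffding decomposition
\[
\bar Y-\mu-A=\sum_{k=1}^n\binom nk^{-1}\sum_{|I|=k}t_k(Z_I),\qquad t_1(x,y)=y-\mu-m_A(x),
\]
whose terms are orthogonal. For $n'\ge n$, let $A'$ be the average of $A$ over all $n$-subsets of $n'$ observations. Then $A'\in\mathcal A_{n'}$ and $m_{A'}=m_A$. With $\bar Y'$ the mean of the $n'$ outcomes,
\begin{equation}\label{eq:hoeff}
n'E(\bar Y'-\mu-A')^2=V_\infty+E\|m-m_A\|_Q^2+\sum_{k=2}^nn'\binom{n'}k^{-1}Et_k^2.
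\end{equation}
The coefficients in the last sum decrease strictly to zero as $n'$ grows. Hence $V_n\ge V_{n+1}\ge V_\infty$.

Let $\varphi_1,\varphi_2,\ldots$ be bounded functions forming an orthonormal basis of the centered functions in $L^2(Q)$. Let $B_k\in\mathcal A_2$ be the adjustment with $\phi=\sum_{a\le k}\varphi_a(X_1)\varphi_a(X_2)Y_2$. Then $m_{B_k}$ is the projection of $m$ onto the first $k$ basis functions, so $E\|m-m_{B_k}\|_Q^2\to0$. Applying \eqref{eq:hoeff} to $B_k$ shows that $V_n\to V_\infty$.

Suppose that $V_{n+1}=V_n$, and let $A$ be optimal for $n$. By \eqref{eq:hoeff}, $t_k=0$ for $k\ge2$, and $A'$ is optimal for $n+1$. Its residual $(n+1)^{-1}\sum_kt_1(Z_k)$ is then orthogonal to $\mathcal A_{n+1}$, which means that
\[
E\int(m-m_A)\,m_B\,dQ=0\qquad(B\in\mathcal A_{n+1}).
\]
Take $B=A'$, and then take $B$ to be the average of $B_k$ over pairs and let $k\to\infty$. Subtracting the two identities gives $m_A=m$, and so $V_n=V_\infty$. This proves (b).

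Finally, if $V_n=V_\infty$, then \eqref{eq:hoeff} forces the optimal adjustment to satisfy $A(U,Z_1,\ldots,Z_n)=n^{-1}\sum_km(X_k)$ almost surely. Let $P$ and $\tilde P$ be conditionally independent copies given $U$, with centered regression functions $m$ and $\tilde m$. Under the hypothesis of (c), $P^n$ and $\tilde P^n$ have the same null sets. Therefore $\sum_k(m-\tilde m)(x_k)=0$ for $Q^n$-almost every $(x_1,\ldots,x_n)$. Hence $m=\tilde m$, and $\Delta=0$.
\end{proof}

For a balanced design, the separate-slope variance of \citet[Theorem 1]{Lu:2016} is $4\{J^{-1}\mathrm{tr}\,\tilde{\bm\Sigma}-J^{-2}\bm h_l'\tilde{\bm\Sigma}\bm h_l\}$, where $\tilde{\bm\Sigma}$ is the covariance matrix of the residual potential outcomes. Summed over all $J$ columns, the second term equals the first, so it is negligible for most effects when $J$ is large. For linear regression functions the first term corresponds to $V_\infty$. Under the overlap condition of Theorem \ref{thm:rep}(c), this precision is therefore attainable with fixed $n$, in the sense of Theorem \ref{thm:main}, if and only if $\Delta=0$. When $\Delta>0$, two replicates already give a bound strictly below $V_1$. Note that $V_1$ is the smallest residual variance left by any regression function that depends on the arm only through its label, which includes a pooled regression.

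The bound has an explicit form when the arms vary in a Gaussian manner.

\begin{theorem}\label{thm:gauss}
Suppose that $P$ is independent of $U$, and that under $P$ the outcome given $X=x$ is $N\{\xi(x),\sigma^2\}$. Here $\sigma>0$ is constant, and $\xi$ is a measurable centered Gaussian process with bounded covariance function $c$. Let $\bm\Sigma=\{c(X_k,X_{k'})\}_{k,k'\le n}+\sigma^2\bm I$. There is a unique $\lambda\in L^2(Q)$ for which the weights $\bm\nu=\bm\Sigma^{-1}\{\lambda(X_1),\ldots,\lambda(X_n)\}'$ satisfy $E(\nu_k\mid X_k)=1/n$. The optimal adjusted mean in \eqref{eq:Vn} is $\tilde Y=\sum_k\nu_kY_k$, and
\begin{equation}\label{eq:gauss}
V_n=n\left(\int\lambda\,dQ-\iint c\,dQ\,dQ\right).
\end{equation}
\end{theorem}

\begin{proof}
Write $\bm\lambda$ for the vector of the $\lambda(X_k)$. The operator $\lambda\mapsto nE(\nu_1\mid X_1=\cdot)$ on $L^2(Q)$ is self-adjoint, with quadratic form $E(\bm\lambda'\bm\Sigma^{-1}\bm\lambda)$. The eigenvalues of $\bm\Sigma$ lie between $\sigma^2$ and $\sigma^2+n\sup|c|$. The operator is therefore invertible, which gives the existence and uniqueness of $\lambda$.

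Next, $\bar Y-\tilde Y=\sum_k(1/n-\nu_k)Y_k$, and $1/n-\nu_k$ is centered given $X_k$. Revealing the other covariates one at a time expresses $1/n-\nu_k$ as a sum, over $k'\ne k$, of functions of the covariates that are centered in $X_{k'}$. After multiplication by $Y_k$, each term is a square integrable function of $(X_{k'},Z_{-k'})$ that is centered in $X_{k'}$. Symmetrizing shows that $\bar Y-\tilde Y\in\mathcal A_n$.

Given the covariates, the outcomes are jointly normal and $\Cov(\tilde Y,Y_k)=\lambda(X_k)$. Hence
\[
E(\tilde Y\mid U,X_1,Z_{-1})=\bm\lambda_{-1}'\bm\Sigma_{-1,-1}^{-1}\bm Y_{-1},
\]
which does not involve $X_1$. So $\tilde Y$ is orthogonal to $\mathcal A_n$. The same is true of $\mu$, and therefore $\tilde Y$ is optimal. Finally, $E(\tilde Y-\mu)^2=E\tilde Y^2-E\mu^2$, where $E\tilde Y^2=E(\bm\lambda'\bm\nu)=\int\lambda\,dQ$ and $E\mu^2=\iint c\,dQ\,dQ$.
\end{proof}

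Adding a square integrable function of $(U,X)$ to the outcome preserves $\mathcal A_n$, and changes $\bar Y-\mu$ by an element of $\mathcal A_n$. Formula \eqref{eq:gauss} therefore remains valid after adding finitely many large factorial effects and their interactions with the covariates.

\begin{example}
Let $Q$ be uniform on $\{-1,1\}^p$ and let $c(x,\tilde x)=\omega_0^2+\omega_1^2\,x'\tilde x/p$. The regressions are linear, with diffuse intercepts of variance $\omega_0^2$ and diffuse slopes that explain variance $\omega_1^2$. By symmetry $\lambda$ is constant, and
\[
V_n=\frac n{E(\bm1'\bm\Sigma^{-1}\bm1)}-n\omega_0^2.
\]
Suppose that $\omega_0=0$. Changing the sign of one $X_k$ shows that the off-diagonal entries of $\bm\Sigma^{-1}$ have mean zero, so $V_n=n/E\,\mathrm{tr}\,\bm\Sigma^{-1}$. For one covariate this gives
\[
V_n=\sigma^2+\frac{\sigma^2\omega_1^2}{\sigma^2+(n-1)\omega_1^2}.
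\]
With $\omega_1^2=\rho$ and $\sigma^2=1-\rho$, we obtain
\[
V_1=1,\qquad V_2=1-\rho^2,\qquad V_\infty=1-\rho.
\]
For one covariate and general $\omega_0$, the middle value is $1-\rho^2/(1+2\omega_0^2)$. Diffuse variation in the arm means thus reduces the attainable gain, although it plays no role in the large-arm theory.
\end{example}

\section{Concluding Remarks}\label{sec:end}

We have found the efficiency bound for covariate adjustment in balanced $2^K$ factorial designs with a fixed number of replicates, and an estimator that attains it for all factorial effects at once. The guarantee that adjustment need not cost asymptotic precision survives in small arms. The size of the gain changes, and is governed by $V_n$ in place of the oracle residual variance. A regular fraction is a full factorial in its basic factors, so the results also apply to its aliased contrasts when the number of runs grows.

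Several questions remain. First, the theory is asymptotic in the number of arms, with $n$ and $p$ fixed. The tuning in \eqref{eq:lasso} was chosen for the proofs, and its performance at moderate $K$ has not been studied. Second, the bound refers to neighborhoods in which each factorial effect may change slightly. Prior knowledge of a dense pattern, such as the exact absence of most interactions, is additional information and can lower the risk. Third, we have considered only balanced complete randomization, and we give no variance estimator for $n=1$. It would be useful to extend the bound to unequal replication, and to find the covariate-dependent assignment that minimizes it.

\begin{thebibliography}{}

\bibitem[Ball et~al., 1994]{Ball:1994}
Ball, K., Carlen, E.~A., and Lieb, E.~H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. {\em Inventiones Mathematicae}, 115:463--482.

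\bibitem[Bolthausen, 1984]{Bolthausen:1984}
Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 66:379--386.

\bibitem[Chen and R\"ollin, 2010]{ChenRollin:2010}
Chen, L. H.~Y. and R\"ollin, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

\bibitem[Chen, 2026]{Chen:2026}
Chen, X. (2026). The precision of fractional factorial designs under randomization. arXiv:2611.01949.

\bibitem[Dasgupta et~al., 2015]{Dasgupta:2015}
Dasgupta, T., Pillai, N.~S., and Rubin, D.~B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. {\em Journal of the Royal Statistical Society: Series B}, 77:727--753.

\bibitem[Gill and Levit, 1995]{Gill:1995}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\em Bernoulli}, 1:59--79.

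\bibitem[Green, 2005]{Green:2005}
Green, B. (2005). A Szemer\'edi-type regularity lemma in abelian groups, with applications. {\em Geometric and Functional Analysis}, 15:340--376.

\bibitem[Hoeffding, 1951]{Hoeffding:1951}
Hoeffding, W. (1951). A combinatorial central limit theorem. {\em The Annals of Mathematical Statistics}, 22:558--566.

\bibitem[Hoeffding, 1977]{Hoeffding:1977}
Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. {\em The Annals of Statistics}, 5:278--291.

\bibitem[Kelley and Wager, 2026]{Kelley:2026}
Kelley, A. and Wager, S. (2026). Higher-order asymptotics of regression-adjusted estimators in randomized trials. arXiv:2610.32023.

\bibitem[Lei and Ding, 2021]{Lei:2021}
Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. {\em Biometrika}, 108:815--828.

\bibitem[Lin, 2013]{Lin:2013}
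Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. {\em The Annals of Applied Statistics}, 7:295--318.

\bibitem[Liu et~al., 2024]{Liu:2024}
Liu, H., Ren, J., and Yang, Y. (2024). Randomization-based joint central limit theorem and efficient covariate adjustment in randomized block $2^K$ factorial experiments. {\em Journal of the American Statistical Association}, 119:136--150.

\bibitem[Lu, 2016]{Lu:2016}
Lu, J. (2016). Covariate adjustment in randomization-based causal inference for $2^K$ factorial designs. arXiv:1606.05418.

\bibitem[Maurey, 1979]{Maurey:1979}
Maurey, B. (1979). Construction de suites sym\'etriques. {\em Comptes Rendus de l'Acad\'emie des Sciences, S\'erie A}, 288:679--681.

\bibitem[Mickey, 1959]{Mickey:1959}
Mickey, M.~R. (1959). Some finite population unbiased ratio and regression estimators. {\em Journal of the American Statistical Association}, 54:594--612.

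\bibitem[Shi and Ding, 2026]{Shi:2026}
Shi, L. and Ding, P. (2026). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. {\em The Annals of Statistics}, 54:324--349.

\bibitem[Spiess, 2025]{Spiess:2025}
Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. {\em Econometrica}, 93.

\bibitem[Wu and Gagnon-Bartsch, 2018]{Wu:2018}
Wu, E. and Gagnon-Bartsch, J.~A. (2018). The LOOP estimator: Adjusting for covariates in randomized experiments. {\em Evaluation Review}, 42:458--488.

\bibitem[Zhang, 2005]{Zhang:2005}
Zhang, C.-H. (2005). Estimation of sums of random variables: Examples and information bounds. {\em The Annals of Statistics}, 33:2022--2041.

\bibitem[Zhao and Ding, 2023]{Zhao:2023}
Zhao, A. and Ding, P. (2023). Covariate adjustment in multiarmed, possibly factorial experiments. {\em Journal of the Royal Statistical Society: Series B}, 85:1--23.

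\end{thebibliography}

\end{document}
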